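# A SHORT AMORTIZED ANALYSIS OF AN INEXACT INFEASIBLE PATH-FOLLOWING ALGORITHM FOR CONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the complexity results of Lu, Monteiro, and O'Neal [*SIAM J. Optim.*, 17 (2006), pp. 287–310] for their inexact long-step infeasible path-following algorithm for convex quadratic programming. The algorithm and the hypotheses are theirs; in particular, the starting point dominates an optimal solution. The longest estimate in their proof, a bound on the norm of the scaled search direction, is replaced by the observation that short steps decrease a nonnegative linear function of the iterate. The simpler argument also gives a stronger result. For fixed algorithmic parameters, $\mathcal O(n\log(1/\epsilon))$ outer iterations suffice to reduce the complementarity gap by a factor $\epsilon\le1/2$, where the original bound is $\mathcal O(n^2\log(1/\epsilon))$. We also reprove their uniform bound on the number of iterations of the preconditioned linear solver.

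**Key words.** convex quadratic programming, infeasible interior-point methods, inexact search directions, amortized analysis, maximum weight basis preconditioner

**AMS subject classifications.** 65F10, 90C20, 90C51

## 1. Introduction

In this paper we revisit the inexact primal-dual infeasible path-following (PDIPF) algorithm of Lu, Monteiro, and O'Neal [5] for the convex quadratic programming (CQP) problem

$$\min_x\left\{\tfrac12x^TVE^2V^Tx+c^Tx:\ Ax=b,\ x\ge0\right\}.\tag{1}$$

Here $A\in\Re^{m\times n}$, $V\in\Re^{n\times l}$, and $E$ is a positive diagonal matrix. Their main result has two parts, both for suitable parameters and for a starting point that dominates an optimal solution. The algorithm needs $\mathcal O(n^2\log(1/\epsilon))$ outer iterations [5, Theorem 2.2]. With a suitable warm start, each search direction is found in a number of inner (linear solver) iterations that is bounded independently of the iterate [5, Theorem 3.5]. We prove both parts under the same hypotheses.

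The algorithm descends from the exact methods of Kojima, Megiddo, and Mizuno [4] and Zhang [18], through the inexact linear programming method of Monteiro and O'Neal [10]. It is extended to other preconditioners in [6]. The bound $\mathcal O(n^2\log(1/\epsilon))$ is also the one obtained for related long-step infeasible methods in [1, 2, 17, 18]. Bounds linear in $n$ are known for feasible long-step methods [3, 9], and for infeasible methods that stay in narrow neighborhoods of the central path [8, 13, 15].

The proofs in [5, 17, 18] show that every step has length $\Omega(1/n^2)$, by estimating the norms of the scaled primal and dual directions. Our argument does not need this estimate. Fix an optimal pair $(x^*,s^*)$ and consider the linear function

$$F=x^Ts^*+s^Tx^*.$$

On the iterates, $F$ lies between $0$ and $\mathcal O(n)\mu$, where $\mu=x^Ts/n$. A step can be short only if $\|\Delta X\Delta s\|_\infty$ is large. But at the full Newton point, $F$ is at most $\mathcal O(n)\mu-\|\Delta X\Delta s\|_\infty$. By linearity, short steps therefore decrease $F$, while long steps decrease $\mu$. A fixed combination of $\mu$ and $F$ then contracts by a factor $1-\Omega(1/n)$ in every iteration. To our knowledge, this argument and the resulting bound for this algorithm are new.

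Three smaller simplifications accompany it.

- One convex combination verifies all the neighborhood conditions, replacing [5, Lemmas 4.5 and 4.6].
- The trapezoid rule replaces the case analysis of the line search in [5, Lemma 4.7].
- One identity, read in both directions, yields the search direction and the residual of the warm start. The separate calculation in [5, Lemma 4.3] is then unnecessary.

The remaining ingredients are known, and we include their proofs. Lemmas 4.1 and 4.2 are the standard monotonicity estimates (see [17, 18]), essentially as in [5, Lemmas 4.1 and 4.2]. Bounding the positive products $\Delta x_i\Delta s_i$ by means of $4ab\le(a+b)^2$ is a classical device [3, 9]. Proposition 3.1 is due to Monteiro, O'Neal, and Tsuchiya [11]. The linear system, the correction of its error, and the warm start in section 3 all come from [5].

Section 2 states the algorithm and the outer iteration bound. Section 3 treats the inner iterations. Section 4 contains the deferred proofs, and section 5 closes with some remarks.

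### 1.1. Terminology and notation

We write $X$, $S$, and $\Delta X$ for the diagonal matrices of $x$, $s$, and $\Delta x$, and $e$ for the all-ones vector. The pair $(u,v)$ is the column vector obtained by stacking $u$ and $v$. Inequalities and absolute values of vectors are componentwise. The norm $\|\cdot\|$ is the Euclidean norm or its operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\kappa(\cdot)$ is the spectral condition number.

The letter $w$ stands for a point $(x,s,y,z)\in\Re^n\times\Re^n\times\Re^m\times\Re^l$, and accents and superscripts on $w$ carry over to its components. We use the symmetric bilinear form

$$\langle w,w'\rangle:=x^Ts'+s^Tx'.$$

## 2. The outer iterations

Subsection 2.1 recalls the algorithm of [5], and subsection 2.2 states its complexity.

### 2.1. The inexact PDIPF algorithm

Let $\mu=\mu(w):=x^Ts/n$, and define the affine residual map

$$r(w)=(r_p,r_d,r_V):=\left(Ax-b,\ \ A^Ty+s+Vz-c,\ \ EV^Tx+E^{-1}z\right).\tag{2}$$

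The solutions of the optimality conditions of (1) form the set

$$\mathcal S:=\{w:\ (x,s)\ge0,\ x^Ts=0,\ r(w)=0\}.$$

As in [5], we assume that $A$ has full row rank and that $\mathcal S\neq\emptyset$.

Fix $\gamma\in(0,1)$, $\theta>0$, and a point $w^0$ with $(x^0,s^0)>0$. Put $\mu_0:=\mu(w^0)$ and $r^0:=r(w^0)$. For $\eta\in[0,1]$, let $\mathcal N(\eta)$ consist of the points $w$ with $(x,s)\ge0$ and

$$Xs\ge(1-\gamma)\mu e,\quad (r_p,r_d)=\eta(r_p^0,r_d^0),\quad\|r_V-\eta r_V^0\|^2\le\theta^2\mu,\quad\eta\mu_0\le\mu.\tag{3}$$

Let $\mathcal N:=\bigcup_{\eta\in[0,1]}\mathcal N(\eta)$. A point of $\mathcal N$ has $(x,s)>0$ if $\mu>0$, and belongs to $\mathcal S$ if $\mu=0$. Thus $\mathcal N$ is the neighborhood of [5] with $\mathcal S$ adjoined. Adjoining $\mathcal S$ makes the set closed, so that the step lengths below always exist. It does not change any step that is well defined in [5].

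DEFINITION 1. *Given $w$ with $(x,s)>0$ and $\sigma>0$, we call $\Delta w$ a $(\tau_p,\tau_q)$-search direction if*

$$r(w+\Delta w)=(0,0,q),\tag{4}$$

$$S\Delta x+X\Delta s=\sigma\mu e-p-Xs\tag{5}$$

*for some $p$ and $q$ with $\|p\|_\infty\le\tau_p\mu$ and $\|q\|\le\tau_q\sqrt\mu$.*

Equations (4) and (5) are the system [5, (32)–(35)].

**Inexact PDIPF algorithm.**

1. **Start:** Take $\epsilon\in(0,1)$, $0<\underline\sigma\le\overline\sigma<4/5$, and $\gamma,\theta,w^0$ as above with $w^0\in\mathcal N$. Set $k=0$.
2. **While** $\mu_k:=\mu(w^k)>\epsilon\mu_0$ **do**

   (a) Put $w:=w^k$, pick $\sigma\in[\underline\sigma,\overline\sigma]$, and set
   $$\tau_p:=\gamma\sigma/4,\qquad\tau_q:=\left[\sqrt{1+(1-\gamma/2)\sigma}-1\right]\theta.\tag{6}$$

   (b) Find a $(\tau_p,\tau_q)$-search direction $\Delta w$, and write $w(\alpha):=w+\alpha\Delta w$.

   (c) Let $\tilde\alpha$ be the largest $\alpha\in[0,1]$ such that $w(\alpha')\in\mathcal N$ for all $\alpha'\in[0,\alpha]$.

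   (d) Let $\bar\alpha$ minimize $\mu(\alpha):=\mu(w(\alpha))$ over $[0,\tilde\alpha]$.

   (e) Set $w^{k+1}:=w(\bar\alpha)$ and $k\leftarrow k+1$.

We have written the stopping test in the relative form used in [5, Theorem 2.2].

### 2.2. The iteration bound

Two constants appear throughout:

$$\delta:=\frac14\min\left\{\gamma\underline\sigma,\ 1-\frac54\overline\sigma\right\},\qquad K:=\frac{3n}{1-\gamma}+\frac{\theta^2}{4}.\tag{7}$$

The following theorem is proved in subsection 4.2.

THEOREM 2.1. *Suppose that $(x^0,s^0)\ge(x^*,s^*)$ for some $w^*\in\mathcal S$. Then the iterates of the inexact PDIPF algorithm satisfy*

$$\mu_k\le2\left(1-\delta^2/K\right)^k\mu_0.\tag{8}$$

*If, in addition,*

$$\max\left\{\gamma^{-1},(1-\gamma)^{-1},\underline\sigma^{-1},\left(1-\tfrac54\overline\sigma\right)^{-1}\right\}=\mathcal O(1),\qquad\theta=\mathcal O(\sqrt n),\tag{9}$$

*then within $\mathcal O(n\log(2/\epsilon))$ iterations the algorithm reaches a point $w^k$ with*

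$$\mu_k\le\epsilon\mu_0,\quad\|(r_p^k,r_d^k)\|\le\epsilon\|(r_p^0,r_d^0)\|,\quad\|r_V^k\|\le\epsilon\|r_V^0\|+\theta\sqrt{\epsilon\mu_0}.\tag{10}$$

For $\epsilon\le1/2$, this is [5, Theorem 2.2] with $n$ in place of $n^2$. When $\epsilon$ is very close to $1$, the quantity $n^2\log(1/\epsilon)$ can be the smaller of the two. Remark 4.5 recovers that bound as well, for all $\epsilon\in(0,1)$.

## 3. Computing the search direction with an iterative solver

This section shows how step 2(b) is carried out. Subsection 3.1 describes the linear system, its preconditioner, and the admissible solvers. Subsection 3.2 bounds the number of inner iterations. Throughout, $w\in\mathcal N(\eta)$ is a point with $\mu>0$, and $\sigma$, $\tau_p$, and $\tau_q$ are as in step 2(a).

### 3.1. The preconditioned system and the solvers

Let $D:=X^{1/2}S^{-1/2}$ and

$$\tilde A:=\begin{pmatrix}A&0\\V^T&I\end{pmatrix},\qquad\tilde D=\mathrm{Diag}(\tilde d):=\begin{pmatrix}D&0\\0&E^{-1}\end{pmatrix}.$$

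The *augmented normal equation* of [5] is

$$\tilde A\tilde D^2\tilde A^T\begin{pmatrix}\Delta y\\\Delta z\end{pmatrix}=h:=\tilde A\begin{pmatrix}x-\sigma\mu S^{-1}e-D^2r_d\\0\end{pmatrix}-\begin{pmatrix}r_p\\E^{-1}r_V\end{pmatrix}.\tag{11}$$

The maximum weight basis preconditioner [12, 14, 16] is built as follows. Scan the columns of $\tilde A$ in order of nonincreasing weight $\tilde d_j$, and keep each column that is linearly independent of those already kept. Since $\tilde A$ has full row rank, the kept columns form a basis $B$, with ordered index set $\mathcal B$. Define

$$\tilde T:=\mathrm{Diag}(\tilde d_{\mathcal B})^{-1}B^{-1},\qquad G:=\tilde T\tilde A\tilde D,\qquad W:=GG^T,\qquad v:=\tilde Th.\tag{12}$$

With $(\Delta y,\Delta z)=\tilde T^Tu$, equation (11) becomes $Wu=v$. The columns of $G$ indexed by $\mathcal B$ form the identity matrix, that is, $G_{\mathcal B}=I$. Let $\varphi$ be the maximum of $\|B^{-1}\tilde A\|_F$ over all bases $B$ of $\tilde A$.

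PROPOSITION 3.1 (see [11]). *We have $\|G\|\le\varphi$ and $\kappa(W)\le\varphi^2$.*

*Proof.* Column $j$ of $\tilde A$ is a combination of basic columns scanned no later than it. Hence $(B^{-1}\tilde A)_{ij}\ne0$ implies $\tilde d_j\le\tilde d_{\mathcal B_i}$. Since $G_{ij}=(B^{-1}\tilde A)_{ij}\,\tilde d_j/\tilde d_{\mathcal B_i}$, we get $\|G\|\le\|G\|_F\le\varphi$. As $G_{\mathcal B}=I$, it follows that $I\preceq W\preceq\varphi^2I$. ∎

As in [5], we admit any solver for $Wu=v$ whose iterates obey

$$\|Wu^j-v\|\le\rho(\kappa)\left[1-1/\psi(\kappa)\right]^j\|Wu^0-v\|,\qquad j=0,1,\dots,\tag{13}$$

where $\kappa=\kappa(W)$ and $\rho,\psi\ge1$ are nondecreasing functions. The classical convergence bounds [7] give (13) with

- $\rho=\sqrt\kappa$ and $\psi=(\kappa+1)/2$ for steepest descent;
- $\rho=2\sqrt\kappa$ and $\psi=(\sqrt\kappa+1)/2$ for the conjugate gradient method.

### 3.2. The search direction and the inner iteration bound

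The next lemma translates between the errors $(p,q)$ and the residual of the linear system. Its calculation is that of [5, (28)–(31)], but we state it as an equivalence.

LEMMA 3.2. *Suppose that $\Delta w$ and $p$ satisfy (5), that $r_d(w+\Delta w)=0$, and that $(\Delta y,\Delta z)=\tilde T^Tu$. Then (4) holds for a given $q$ if and only if*

$$Wu-v=G\left((XS)^{-1/2}p,\ q\right).\tag{14}$$

*Proof.* The hypotheses give $\tilde A^T(\Delta y,\Delta z)=(-r_d-\Delta s,\ \Delta z)$ and $-D^2\Delta s-x+\sigma\mu S^{-1}e=\Delta x+S^{-1}p$. Therefore

$$\tilde T^{-1}(Wu-v)=\tilde A\begin{pmatrix}\Delta x+S^{-1}p\\E^{-2}\Delta z\end{pmatrix}+\begin{pmatrix}r_p\\E^{-1}r_V\end{pmatrix}=\tilde A\begin{pmatrix}S^{-1}p\\0\end{pmatrix}+\begin{pmatrix}r_p(w+\Delta w)\\E^{-1}r_V(w+\Delta w)\end{pmatrix}.$$

Multiplying the right-hand side of (14) by $\tilde T^{-1}$ gives $\tilde A(S^{-1}p,0)+(0,E^{-1}q)$. The two expressions agree exactly when (4) holds. ∎

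Given an approximate solution $u$, we construct a direction as follows. Let $t\in\Re^{n+l}$ have $t_{\mathcal B}=Wu-v$ and all other entries zero. Define $p$ and $q$ by $((XS)^{-1/2}p,\,q)=t$. Set $(\Delta y,\Delta z):=\tilde T^Tu$, obtain $\Delta s$ from $r_d(w+\Delta w)=0$, and obtain $\Delta x$ from (5).

LEMMA 3.3. *Let $\xi:=\min\{\tau_p/\sqrt n,\ \tau_q\}$. If $\|Wu-v\|\le\xi\sqrt\mu$, then this construction yields a $(\tau_p,\tau_q)$-search direction.*

*Proof.* Since $G_{\mathcal B}=I$, equation (14) holds, and hence so does (4). Moreover, $\|q\|\le\|t\|\le\tau_q\sqrt\mu$ and $\|p\|_\infty\le\sqrt{n\mu}\,\|t\|\le\tau_p\mu$. ∎

For the warm start, fix a point $\bar w$ with $r(\bar w)=0$, whose components may have any sign, and let

$$u^0:=\eta\,\tilde T^{-T}\left(\bar y-y^0,\ \bar z-z^0\right).\tag{15}$$

The proof of the next lemma is in subsection 4.1.

LEMMA 3.4. *Suppose that $(x^0,s^0)\ge|(\bar x,\bar s)|$ and that $(x^0,s^0)\ge(x^*,s^*)$ for some $w^*\in\mathcal S$. Then $\|Wu^0-v\|\le\Psi\sqrt\mu$, where $\Psi:=\left(3K/\sqrt{1-\gamma}+\theta\right)\varphi$.*

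We can now prove [5, Theorem 3.5].

THEOREM 3.5. *Assume the hypotheses of Lemma 3.4, and suppose that $\sigma^{-1}$, $\gamma^{-1}$, $(1-\gamma)^{-1}$, $\theta$, and $\theta^{-1}$ are bounded by a polynomial in $n$. Then a solver that satisfies (13) and starts from (15) reaches $\|Wu^j-v\|\le\xi\sqrt\mu$, and so provides a $(\tau_p,\tau_q)$-search direction, within*

$$\mathcal O\left(\psi(\varphi^2)\log\left(\rho(\varphi^2)\,n\varphi\right)\right)\tag{16}$$

*iterations. This bound is $\mathcal O(\varphi^2\log(n\varphi))$ for steepest descent and $\mathcal O(\varphi\log(n\varphi))$ for the conjugate gradient method.*

*Proof.* By (13), Proposition 3.1, and Lemma 3.4,

$$\|Wu^j-v\|\le\rho(\varphi^2)\exp\left(-j/\psi(\varphi^2)\right)\Psi\sqrt\mu.$$

Thus Lemma 3.3 applies once $j\ge\psi(\varphi^2)\log(\rho(\varphi^2)\Psi/\xi)$. Since $\tau_p=\gamma\sigma/4$ and $\tau_q\ge\sigma\theta/6$, the ratio $\Psi/\xi$ is at most $\varphi$ times a polynomial in $n$. This gives (16), and the two special cases follow by substituting $\rho$ and $\psi$. ∎

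## 4. Technical results

We prove Lemma 3.4 in subsection 4.1 and Theorem 2.1 in subsection 4.2. Throughout, $w^*\in\mathcal S$ is fixed with $(x^*,s^*)\le(x^0,s^0)$, and

$$F(w):=\langle w,w^*\rangle=x^Ts^*+s^Tx^*.$$

### 4.1. Monotonicity and the proof of Lemma 3.4

The first lemma places no sign restriction on its two points.

LEMMA 4.1. *If $r(w)-r(w')=(0,0,q)$, then*

$$\langle w,w'\rangle\le x^Ts+x'^Ts'+\|q\|^2/4.\tag{17}$$

*Proof.* Put $a:=E^{-1}(z-z')$. By (2),

$$A(x-x')=0,\qquad s-s'=-A^T(y-y')-VEa,\qquad EV^T(x-x')=q-a.$$

Hence $(x-x')^T(s-s')=(a-q)^Ta\ge-\|q\|^2/4$, which is (17). ∎

LEMMA 4.2. *Every $w\in\mathcal N(\eta)$ satisfies*

$$0\le F(w)\le K\mu,\qquad\eta\langle w,w^0\rangle\le K\mu.\tag{18}$$

*Proof.* Let $\hat w:=\eta w^0+(1-\eta)w^*$. Then $r(\hat w)=\eta r^0$ and

$$\hat x^T\hat s=\eta^2n\mu_0+\eta(1-\eta)\langle w^0,w^*\rangle\le2\eta n\mu_0\le2n\mu.$$

Lemma 4.1 and (3) now give $\langle w,\hat w\rangle\le(3n+\theta^2/4)\mu\le K\mu$. The claims follow because $(x,s)\ge0$ and $(\hat x,\hat s)$ dominates both $(x^*,s^*)\ge0$ and $\eta(x^0,s^0)$. ∎

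*Proof of Lemma 3.4.* The direction $\Delta w:=\eta(\bar w-w^0)$ has $(\Delta y,\Delta z)=\tilde T^Tu^0$. It satisfies (4) with $q=r_V-\eta r_V^0$, so that $\|q\|\le\theta\sqrt\mu$. Define $p$ by (5). Since $|(\Delta x,\Delta s)|\le2\eta(x^0,s^0)$, Lemma 4.2 gives

$$\|p\|\le\|p\|_1\le2n\mu+2\eta\langle w,w^0\rangle\le3K\mu.$$

By Lemma 3.2, equation (14) holds for $u^0$. Now use $\|G\|\le\varphi$ and $x_is_i\ge(1-\gamma)\mu$. ∎

### 4.2. Proof of Theorem 2.1

Consider one iteration, starting at $w\in\mathcal N(\eta)$ with $\mu>0$, and set

$$g:=\sigma\mu e-p,\qquad M:=\delta\mu+\|\Delta X\Delta s\|_\infty.$$

By (6), (7), and the inequality $\sqrt{1+a}-1\le\sqrt a$, we have for all $i$

$$|g_i-\sigma\mu|+\delta\mu\le\frac{\gamma\sigma\mu}{2},\qquad0<g_i\le(1-4\delta)\mu,\qquad\|q\|^2\le\left(1-\frac\gamma2\right)\sigma\theta^2\mu.\tag{19}$$

By (4) and (5),

$$X(\alpha)s(\alpha)=(1-\alpha)Xs+\alpha(g+\alpha\Delta X\Delta s),\qquad r(w(\alpha))=(1-\alpha)r(w)+\alpha(0,0,q).\tag{20}$$

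The next lemma says that a step is short only if $M$ is large.

LEMMA 4.3. *The step length satisfies*

$$\bar\alpha M\ge\delta\mu\qquad\text{and}\qquad\mu(\bar\alpha)\le(1-2\delta\bar\alpha)\mu.\tag{21}$$

*Proof.* Let $\hat\alpha:=\delta\mu/M\in(0,1]$ and $\alpha\in[0,\hat\alpha]$. By (19), the entries of $f:=g+\alpha\Delta X\Delta s$, and hence their mean $\nu$, lie between $(1-\gamma/2)\sigma\mu$ and $(1+\gamma/2)\sigma\mu$. Since $(1-\gamma)(1+\gamma/2)\le1-\gamma/2$, we obtain

$$f\ge(1-\gamma)\nu e,\qquad\|q\|^2\le\theta^2\nu,\qquad0<\nu.$$

Combine these, with weight $\alpha$, and the three inequalities in (3), with weight $1-\alpha$. By (20), the identity $\mu(\alpha)=(1-\alpha)\mu+\alpha\nu$, and the convexity of $\|\cdot\|^2$, the point $w(\alpha)$ satisfies (3) with $(1-\alpha)\eta$ in place of $\eta$. The products $x_i(\alpha)s_i(\alpha)$ are positive throughout $[0,\hat\alpha]$, so $(x(\alpha),s(\alpha))>0$ by continuity. Thus $\tilde\alpha\ge\hat\alpha$.

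Next, (19) and (20) give $\mu'(\alpha)\le-4\delta\mu+2\alpha M$ for $\alpha\ge0$. This is negative on $[0,\hat\alpha]$, so $\bar\alpha\ge\hat\alpha$, which is the first claim. Since $\bar\alpha>0$ minimizes $\mu(\cdot)$ on $[0,\tilde\alpha]$, we have $\mu'(\bar\alpha)\le0$. As $\mu'$ is affine,

$$\mu(\bar\alpha)-\mu=\frac{\bar\alpha}{2}\left[\mu'(0)+\mu'(\bar\alpha)\right]\le-2\delta\bar\alpha\mu.\qquad∎$$

The key point is that a large $M$ forces $F$ to be very negative at the full Newton point.

LEMMA 4.4. *We have*

$$F(w+\Delta w)\le K\mu-M.\tag{22}$$

*Proof.* Let $\pi_i:=\Delta x_i\Delta s_i$. By (20), $x_i(1)s_i(1)=g_i+\pi_i$. By (5),

$$4x_is_i\pi_i\le(s_i\Delta x_i+x_i\Delta s_i)^2=(g_i-x_is_i)^2.$$

Since $\pi_i+|\pi_i|=2\max\{\pi_i,0\}$, it follows that

$$x_i(1)s_i(1)+|\pi_i|\le g_i+\frac{(g_i-x_is_i)^2}{2x_is_i}=\frac{x_is_i}{2}+\frac{g_i^2}{2x_is_i}\le\frac{x_is_i}{2}+\frac{\mu}{2(1-\gamma)}.$$

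Summing over $i$ gives $x(1)^Ts(1)+\|\Delta X\Delta s\|_\infty\le n\mu/(1-\gamma)$. By (4), Lemma 4.1 applies to $w+\Delta w$ and $w^*$, and yields

$$F(w+\Delta w)+M\le x(1)^Ts(1)+\frac{\|q\|^2}{4}+M\le\left(\frac{n}{1-\gamma}+\frac{\theta^2}{4}+\delta\right)\mu\le K\mu.\qquad∎$$

*Proof of Theorem 2.1.* Define

$$\Phi(w):=\mu(w)+\frac{2\delta}{K}F(w).$$

By (18) and $\delta\le1/4$, we have $\mu\le\Phi\le2\mu$ on $\mathcal N$. Since $F$ is linear and $F(w)\ge0$, Lemmas 4.3 and 4.4 give

$$F(w(\bar\alpha))=(1-\bar\alpha)F(w)+\bar\alpha F(w+\Delta w)\le F(w)+\bar\alpha K\mu-\delta\mu.$$

Multiply this by $2\delta/K$ and add $\mu(\bar\alpha)\le\mu-2\delta\bar\alpha\mu$. The terms in $\bar\alpha$ cancel, leaving

$$\Phi(w(\bar\alpha))\le\Phi(w)-\frac{2\delta^2}{K}\mu\le\left(1-\frac{\delta^2}{K}\right)\Phi(w).$$

Hence $\mu_k\le\Phi(w^k)\le2(1-\delta^2/K)^k\mu_0$, which is (8).

The algorithm therefore stops after at most $\lceil(K/\delta^2)\log(2/\epsilon)\rceil$ iterations, and (9) gives $K/\delta^2=\mathcal O(n)$. The final iterate lies in some $\mathcal N(\eta)$ with $\eta\le\mu_k/\mu_0\le\epsilon$, so (10) follows from (3). ∎

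*Remark* 4.5. The same lemmas give the per-iteration rate of [5], which is needed only to match its bound for $\epsilon>1/2$. Let $\beta:=\frac12\sqrt{(1-\gamma)\delta\mu/M}\le\frac12$. For $\alpha\in[0,\beta]$, (19) and (20) give

$$x_i(\alpha)s_i(\alpha)\ge(1-\gamma)\mu/2-\beta^2M>0.$$

Thus $(x(\beta),s(\beta))>0$, and (18) and (22) yield $0\le F(w(\beta))\le K\mu-\beta M$. This means that $M\le4K^2\mu/((1-\gamma)\delta)$. By (21),

$$\mu_{k+1}\le\left(1-\frac{(1-\gamma)\delta^3}{2K^2}\right)\mu_k.$$

Under (9), this gives the bound $\mathcal O(n^2\log(1/\epsilon))$ for every $\epsilon\in(0,1)$.

## 5. Concluding remarks

The improvement in Theorem 2.1 is amortized. We do not claim that every step has length $\Omega(1/n)$; it is the potential $\Phi$, rather than $\mu$, that contracts at this rate. The solution $w^*$ and the potential occur only in the proof, so the algorithm needs no modification.

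The argument also covers the exact PDIPF algorithm of [5, subsection 2.1], in which $p=0$, $q=0$, $\theta=0$, and any $\overline\sigma<1$ is allowed. With $\delta:=\frac14\min\{\gamma\underline\sigma,\,1-\overline\sigma\}$, the inequalities (19) still hold, and the proof of (8) is unchanged. For fixed $\gamma$, $\underline\sigma$, and $\overline\sigma$, and a starting point that dominates an optimal solution, that algorithm too needs only $\mathcal O(n\log(2/\epsilon))$ iterations. This includes the case of linear programming.
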